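# The Price of Structured Mismatch in Model-Driven Lossless Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressor driven by a neural model can fail when the decoder's predictions differ from the encoder's. Existing mismatch-tolerant codes assume one error bound shared by all tokens. We study correlated errors of any size and ask for their *price*: the least asymptotic worst-case overhead per token, above the encoder's ideal code length, of a zero-error code with shared randomness.

Suppose that the log-odds of tokens $a$ and $b$ can be off by at most $d(a,b)$, where $d$ is a metric of negative type, such as a Euclidean or $\ell_1$ metric. We prove that the price is exactly the logarithm of the *maximum diversity* of $d$. This is what the encoder would pay if it were told the decoder's predictions. The price is approached by a code that calls the model once per token and uses polynomially many real arithmetic operations.

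For any compact, symmetric, convex set of logit errors, not knowing the decoder's predictions at most doubles the price, and the factor two is sharp. For errors in a Euclidean ball of hidden states, the log maximum diversity of the scaled output embeddings gives the price up to a universal constant factor.

## I. Introduction

This work asks how many bits a model-driven compressor must spend to tolerate a prescribed kind of disagreement between encoder and decoder.

### A. Model-driven Compression and Non-Determinism

A predictive model $P$ and an arithmetic coder compress a text $x$ to about $\log(1/P(x))$ bits. With a large language model, this is far shorter than the output of standard compressors [2]. The decoder, however, must reproduce every prediction exactly, and neural inference on two machines often does not. The differences can be large. Hu and Tang [1] saw many token probabilities differ by a factor of about two between two setups running the same model.

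### B. Structured Mismatch

Hu and Tang gave a code that is correct whenever every probability is off by less than a factor $c$, for any $c>1$. They close by suggesting that real logit differences are correlated, and that a code might be adapted to such correlations.

There is a simple reason to expect correlations. A logit is the inner product of a hidden state with a token embedding, so an error in the hidden state moves the logits of similar tokens together. A single bound $c$ discards this information. We ask how much such structure is worth, and which code exploits it.

### C. Previous Work

The code of [1] sends a probability bucket, followed by a prefix of a random label of the token. Its analysis assumes power-law predictions and gives an overhead of several bits per token. The PMATIC codes of Adler and Tang [3], [4] tolerate a uniform logit error $\varepsilon$ by making both sides agree on quantized probabilities. Neither approach is shown to be optimal among all codes.

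The uniform problem was studied earlier as compression with uncertain priors. Juba, Kalai, Khanna and Sudan [5] encode one message with overhead $2\log c+2$. Applied to a whole text, their scheme costs $2\log c$ per token but examines exponentially many texts. Braverman and Juba [6] prove a lower bound of $2\log c-3\log\log c-O(1)$ for one message and large $c$. These results do not treat correlated errors.

Our answer is expressed through maximum diversity, an "effective number of points" of a metric space. It comes from mathematical ecology and is closely related to magnitude [7], [8].

We also use several known coding ideas:

- Shtarkov's normalized maximum likelihood [9].
- Describing a decoding rule instead of the symbol itself [10], [11].
- Exponential races for coupling distributions [12], [13].
- Channel simulation by polar codes [14], including recent extensions to non-identical and non-binary channels [15], [16].

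### D. Main Contributions

All results concern zero-error codes with shared randomness. The price is the asymptotic worst-case overhead per token, defined in Section II.

1. **An exact formula** (Theorem 2). If log-odds errors are bounded by a metric $d$ of negative type, the price is $\log D(d)$, where
$$
D(d)=\max_{w}\Big(\sum_{a,b}w_aw_b\,e^{-d(a,b)}\Big)^{-1}
$$
and $w$ ranges over distributions on the vocabulary. For the assumption of [1] with $V\ge c+1$ tokens, the price is $\log\frac{c^2V}{c^2+V-1}$ (Corollary 1).

2. **A code that approaches it** (Theorem 1). It calls the model once per token at each end and takes polynomial time in real arithmetic. The matching lower bound allows unlimited computation and unlimited access to the model.

3. **All convex structures** (Theorem 3). For every compact, symmetric, convex set of logit errors, the price lies between one and two times the price of an encoder who knows the decoder's predictions. The factor two cannot be improved.

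4. **Hidden-state errors** (Theorem 4). For a Euclidean ball of hidden-state errors, pairwise embedding distances determine the price up to a constant factor. The factor is independent of the dimension and the vocabulary.

5. **Text drawn from the model** (Theorem 5). For the sets in item 3, averaging over texts changes the price by at most a universal constant factor.

Section II gives the setting, Section III the algorithm, and Section IV its performance. Section V proves optimality, and Section VI treats items 3–5.

### E. Notation

We write $\log$ for base 2 and $\ln$ for base $e$. Entropy is $H$, and binary entropy is $h_2$. Norms are Euclidean.

The vocabulary $\mathcal X$ has $V\ge2$ tokens. A *prediction* is a probability distribution on $\mathcal X$, possibly with zero entries. Adding $k\in\mathbb R^{\mathcal X}$ to the logits of a prediction $q$ gives
$$
q[k](a)=\frac{q(a)e^{k(a)}}{\sum_b q(b)e^{k(b)}} .
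$$
Adding a constant to $k$ has no effect, and we ignore such constants.

## II. Problem Setting and Mismatch Assumptions

### A. Mismatch Sets

A *mismatch set* is a nonempty, compact, convex set $K\subset\mathbb R^{\mathcal X}$ with $K=-K$. An encoder prediction $p$ and a decoder prediction $q$ are *compatible* if $p=q[k]$ for some $k\in K$. Two encoder predictions are *confusable* if some $q$ is compatible with both.

A metric $d$ on $\mathcal X$, with zero distances allowed, defines the *pairwise* mismatch set
$$
K_d=\Big\{k:\ \sum_a k(a)=0,\quad k(a)-k(b)\le d(a,b)\ \text{ for all }a,b\Big\}.
$$
The metric has *negative type* if there are vectors $y_a\in\mathbb R^V$ with
$$
\|y_a-y_b\|^2=d(a,b). \tag{1}
$$
Euclidean, $\ell_1$ and tree metrics have negative type, as do their sums [17].

For example, token-dependent error bars $|k(a)|\le\varepsilon_a$ correspond to $d(a,b)=\varepsilon_a+\varepsilon_b$ for $a\ne b$. Orthogonal vectors of lengths $\sqrt{\varepsilon_a}$ satisfy (1).

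### B. Codes and Their Price

A model assigns a prediction to each context. Models $P$ and $Q$ are compatible if their predictions are compatible at every context.

The encoder sees $P$, a text $x\in\mathcal X^n$ and a shared random seed, and outputs a binary string $Y$. The decoder sees $Q$, $Y$ and the seed. The code is *correct* if the decoder outputs $x$ for every text, every compatible pair $(P,Q)$ and every seed. Only the length of $Y$ is random.

The *price* of $K$ is
$$
R(K)=\limsup_{n\to\infty}\ \frac1n\ \inf_{\text{correct codes}}\ \sup_{P,\ x:\,P(x)>0}\Big(\mathbb E|Y|-\log\frac1{P(x)}\Big).
$$
The *average price* $\bar R(K)\le R(K)$ replaces the supremum over $x$ by an expectation over $x\sim P$. These definitions make sense for any compatibility relation. All our lower bounds also hold with $\liminf$.

### C. Shtarkov Sums and Maximum Diversity

Define
$$
S(K)=\sup_q\ \sum_a\ \max_{k\in K}q[k](a).
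$$
An encoder who knew $q$ could use arithmetic coding with probabilities proportional to $\max_k q[k](a)$. Its overhead would be at most $\log S(K)$ per token, which is optimal by Shtarkov's argument [9]. Our encoder does not know $q$.

Write $Z_{ab}=e^{-d(a,b)}$. Let $w$ minimize $w^\top Zw$ over distributions, so that $D=D(d)=1/(w^\top Zw)$. Note that $D$ is monotone in $d$ and that $D\le e^{\max d}$.

The next lemma is essentially known. In particular, the identity behind part (c) is a case of the theorem of Leinster and Meckes [7].

**Lemma 1.** *For every metric $d$:*

*(a) $(Zw)_a\ge 1/D$ for all $a$, with equality if $w_a>0$.*

*(b) $D(\lambda d)\ge D(d)^\lambda$ for $0\le\lambda\le1$.*

*(c) $S(K_d)=D(d)$.*

*Proof.* Part (a) is the first-order condition for the minimum. Part (b) follows from Jensen's inequality, $\sum w_aw_bZ_{ab}^\lambda\le(w^\top Zw)^\lambda$.

For (c), every $k\in K_d$ satisfies $k(b)-k(a)\ge-d(a,b)$. By the triangle inequality, $k=-d(a,\cdot)$ is allowed. Hence
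$$
r_a:=\max_{k\in K_d}q[k](a)=\frac{q(a)}{(Zq)_a}.
$$
On the support of $q$ we have $2r_ar_b\le r_a^2\,q(b)/q(a)+r_b^2\,q(a)/q(b)$. Therefore
$$
\frac1D\Big(\sum_a r_a\Big)^2\le r^\top Zr\le\sum_{a:\,q(a)>0} r_a^2\,\frac{(Zq)_a}{q(a)}=\sum_a r_a .
$$
So $\sum_a r_a\le D$. By (a), equality holds at $q=w$. ∎

## III. Algorithm

The encoder never describes a token or a probability. For each position, it names a rule that turns every compatible decoder prediction into the right token.

A *selector with slack $s$* is a random function $F$ from predictions to tokens, together with a test for each pair $(p,a)$. It must have two properties:

- If $F$ passes the test for $(p,a)$, then $F(q)=a$ for every $q$ compatible with $p$.
- $F$ passes the test for $(p,a)$ with probability at least $p(a)/s$.

### A. The Selector

Let $d$ have negative type. The vectors $y_a$ in (1) and the distribution $w$ are computed in advance, by a matrix factorization and a convex quadratic program. A selector is drawn in three steps.

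1. Draw a pair $(a,b)$ with probability $D\,w_aw_bZ_{ab}$.
2. Draw $\xi\sim\mathcal N\big(\tfrac12(y_a+y_b),\,\tfrac18 I\big)$.
3. Draw an independent unit exponential $E_u$ for each token $u$.

With $\psi_u(\xi)=(4/\pi)^{V/4}e^{-2\|\xi-y_u\|^2}$, set
$$
F(q)=\arg\max_u\ q(u)\,\psi_u(\xi)/E_u .
$$
The test for $(p,a)$ is
$$
\frac{p(a)\psi_a(\xi)}{E_a}>e^{d(a,b)}\,\frac{p(b)\psi_b(\xi)}{E_b}\qquad\text{for all }b\ne a. \tag{2}
$$

The point $\xi$ acts as a soft bucket in token space. It suppresses distant competitors, whose odds are the least reliable.

### B. Encoder

Fix $0<\eta<1$ and let $\ell=\lceil\log(4V/\eta)\rceil$. For each position $t$, the seed defines a list of $2^\ell$ rules indexed by $\{0,1\}^\ell$. The list contains the $V$ constant functions and $2^\ell-V$ independent selectors. A constant function passes the test exactly for its own token.

The encoder computes its prediction $p_t$ for $x_t$ and finds the set $A_t$ of indices whose rules pass for $(p_t,x_t)$. This set is never empty. It then applies the following index code, constructed in Section IV-B.

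**Proposition 1.** *There is an absolute constant $\gamma>0$ such that the following holds for every power of two $N$. Suppose the encoder has nonempty sets $A_1,\dots,A_n\subseteq\{0,1\}^\ell$, unknown to the decoder. Using shared randomness, it can send a string from which the decoder always recovers some $z_t\in A_t$ for each $t$. The expected length is at most*
$$
\sum_{t=1}^n\log\frac{2^\ell}{|A_t|}+2\ell nN^{-\gamma}+O(\ell N^2\sqrt n),
$$
*and both sides use $\mathrm{poly}(n,N,2^\ell)$ operations.*

### C. Decoder and Correctness Proof

The decoder first recovers $z_1,\dots,z_n$, without using the model. For $t=1,\dots,n$, it then computes its prediction $q_t$ from the tokens decoded so far and applies rule $z_t$ of list $t$ to it.

**Proposition 2.** *This code is correct for $K_d$.*

*Proof.* Suppose the first $t-1$ tokens have been decoded correctly. Then $q_t$ is compatible with $p_t$. If rule $z_t$ is constant, it outputs $x_t$.

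Otherwise (2) holds for $(p_t,x_t)$, which forces $p_t(x_t)>0$. Compatibility gives
$$
\frac{q_t(b)}{q_t(x_t)}\le e^{d(x_t,b)}\frac{p_t(b)}{p_t(x_t)} .
$$
Together with (2), this shows that $x_t$ is the unique maximizer defining $F(q_t)$. ∎

The proof uses compatibility only along the true text. The same encoder and decoder work with any other selector.

## IV. Performance Analysis

**Theorem 1.** *Any selector with slack $s$ gives, for each $0<\eta<1$, a correct code that calls the model once per token at each end. For all $P$ and $x$,*
$$
\mathbb E|Y|\le\log\frac1{P(x)}+n(\log s+\eta)+\sqrt n\cdot\mathrm{poly}(\log V,1/\eta).
$$
*In particular, the price is at most $\log s$.*

*If $d$ has negative type, the selector of Section III-A has slack $D(d)$. Given $w$ and the vectors $y_a$, the code uses $\mathrm{poly}(n,V,1/\eta)$ operations. Here real arithmetic, elementary functions and sampling have unit cost.*

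### A. The Probability of Passing

**Proposition 3.** *Test (2) is passed with probability at least $p(a)/D$.*

*Proof.* The parallelogram law gives
$$
2\|\xi-y_a\|^2+2\|\xi-y_b\|^2=4\big\|\xi-\tfrac12(y_a+y_b)\big\|^2+d(a,b).
$$
So $\psi_a\psi_b$ equals $Z_{ab}$ times the Gaussian density in step 2. It follows that $\int\psi_a\psi_b=Z_{ab}$, and that $\xi$ has density $D\bar\psi^2$, where $\bar\psi=\sum_b w_b\psi_b$.

Fix $(p,a)$ and let $T=\sum_b e^{d(a,b)}p(b)\psi_b$. Given $\xi$, test (2) is a race between independent exponentials. It is passed with probability $p(a)\psi_a(\xi)/T(\xi)$.

The overlaps $Z_{ab}$ cancel the safety margins exactly:
$$
\int\psi_aT=\sum_b e^{d(a,b)}p(b)Z_{ab}=1 .
$$
By Cauchy–Schwarz and Lemma 1(a),
$$
\Pr[\text{pass}]=D\,p(a)\int\frac{\bar\psi^2\psi_a}{T}
\ \ge\ D\,p(a)\,\frac{\big(\int\bar\psi\psi_a\big)^2}{\int\psi_aT}
=D\,p(a)\,(Zw)_a^2\ \ge\ \frac{p(a)}D .\qquad∎
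$$

### B. The Index Code

We adapt the polar simulation method of Sriramu, Barz, Polito and Wagner [14] to an arbitrary sequence of sets.

Consider a binary-input symmetric channel with uniform input, and let $\theta$ be the posterior probability of input 1. Its Bhattacharyya parameter is $\zeta=\mathbb E\,2\sqrt{\theta(1-\theta)}$. Arıkan's transform [18] turns $N$ copies of the channel into $N$ synthetic channels, with parameters $\zeta_1,\dots,\zeta_N$.

Guruswami and Xia [19] show that each of the $\log N$ stages multiplies the mean of $\sqrt{\zeta(1-\zeta)}$ by at most an absolute constant below 1. By Jensen's inequality, there is therefore an absolute $\gamma>0$ with
$$
\frac1N\sum_j\big(\zeta_j(1-\zeta_j)\big)^{1/4}\le N^{-\gamma}. \tag{3}
$$

*Proof of Proposition 1.* Pad the sequence with full sets so that $N$ divides $n$. The last error term absorbs the cost of padding. Using the seed, XOR each set with an independent uniform string, permute the sets uniformly, and cut the sequence into blocks of $N$. The decoder can undo these steps.

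**Construction.** In each block, the encoder samples a uniform element of the product of the sets, one bit position $i=1,\dots,\ell$ at a time. Let $b\in\{0,1\}^N$ collect the $i$th bits, and let $b'$ be its polar transform. The encoder samples $b'_1,\dots,b'_N$ in order.

Let $\theta_{ij}$ be the conditional probability that $b'_j=1$, given the sets and all bits sampled so far. The entries of $b$ are independent given the sets and the earlier bit positions, so successive cancellation [18] computes $\theta_{ij}$.

With a fresh shared variable $\omega$, uniform on $(0,1)$, the encoder sets $b'_j=\mathbf 1[\omega<\theta_{ij}]$. It records a *correction bit* saying whether this differs from $\mathbf 1[\omega<1/2]$. The correction bits let the decoder recover the sample, which always lies in the product of the sets.

For each pair $(i,j)$, the encoder sends the $n/N$ correction bits from all blocks. It gives the number of ones, followed by the index of the string among those with that many ones. Let $\beta_{ij}=\mathbb E|\theta_{ij}-\tfrac12|$, which is the same for all blocks. By concavity of $h_2$, the expected cost is at most
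$$
\frac nN\,h_2(\beta_{ij})+\log(n+1)+2. \tag{4}
$$

**Reduction to independent sets.** Define $\beta'_{ij}$ in the same way, but with the $N$ sets of a block drawn with replacement. The two sampling laws differ by at most $N^2/n$ in total variation. Since $|h_2(u)-h_2(v)|\le h_2(|u-v|)\le2\sqrt{|u-v|}$,
$$
h_2(\beta_{ij})\le h_2(\beta'_{ij})+2N/\sqrt n. \tag{5}
$$

With replacement, bit position $i$ consists of $N$ independent copies of one channel. Its input is the $i$th bit, and its output is the shifted set together with the earlier bits. The random shift makes the input uniform and the channel symmetric. The number $\theta_{ij}$ is the posterior in the $j$th synthetic channel.

Let $I_{ij}$ be the mutual information of that synthetic channel. The chain rule gives
$$
\frac nN\sum_{i,j}I_{ij}=\sum_t\big(\ell-\log|A_t|\big). \tag{6}
$$

**Cost of one synthetic channel.** We claim that
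$$
h_2(\beta'_{ij})\le I_{ij}+2\big(\zeta_{ij}(1-\zeta_{ij})\big)^{1/4}. \tag{7}
$$
Drop the subscripts. From $h_2(\theta)\le2\sqrt{\theta(1-\theta)}$ we get $I\ge1-\zeta$. If $\zeta\le\frac12$, then $h_2(\beta')-I\le\zeta$, which implies (7).

If $\zeta>\frac12$, note that $(2\beta',\zeta)$ is the mean of the unit vector $\big(|2\theta-1|,\,2\sqrt{\theta(1-\theta)}\big)$. Hence $(2\beta')^2\le1-\zeta^2\le3\zeta(1-\zeta)$. Now (7) follows from $h_2(\beta')\le2\sqrt{\beta'}$.

Summing (4) over $(i,j)$ and applying (5), (7), (6) and (3) proves the bound. ∎

### C. Total Length

*Proof of Theorem 1.* Let $L=2^\ell-V$. The size of $A_t$ is $1+\mathrm{Bin}(L,\pi_t)$, where $\pi_t\ge p_t(x_t)/s$. We have $\mathbb E[1/(1+\mathrm{Bin}(L,\pi))]\le1/(L\pi)$, so Jensen's inequality gives
$$
\mathbb E\log\frac{2^\ell}{|A_t|}\le\log\frac{s}{p_t(x_t)}-\log\Big(1-\frac\eta4\Big)\le\log\frac{s}{p_t(x_t)}+\frac\eta2 .
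$$
Apply Proposition 1 with independent randomness, taking the least power of two $N$ with $2\ell N^{-\gamma}\le\eta/2$. Then $N=\mathrm{poly}(\log V,1/\eta)$, which gives the length bound.

Propositions 2 and 3 show that our selector has slack $D$. Drawing, testing and applying it take $\mathrm{poly}(V)$ operations. ∎

## V. Optimality Analysis

### A. The Exact Price

**Theorem 2.** *If $d$ has negative type, then $R(K_d)=\log D(d)$.*

The lower bounds use a standard fact about binary strings. If $H(Y)\ge h$, where $h\le n\log V$, then
$$
\mathbb E|Y|\ge h-\log\big(e(1+n\log V)\big). \tag{8}
$$
This follows from $H(Y)\le\mathbb E|Y|+H(|Y|)$ and $H(|Y|)\le\log(e(1+\mathbb E|Y|))$.

**Lemma 2.** *Fix any compatibility relation. Let $(p_a)_{a\in\mathcal X}$ be predictions, each confusable with one fixed prediction $p_*$. Let $\Gamma$ be a graph on $\mathcal X$ such that $p_a$ and $p_b$ are confusable whenever $a$ and $b$ are adjacent. If $\Gamma$ has independence number $\alpha$ and $\sigma=\sum_ap_a(a)>0$, then the price is at least $\log(\sigma/\alpha)$.*

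*Proof.* For each text $x$, let the model $P^x$ predict $p_{x_t}$ at the context $x_1\cdots x_{t-1}$, for each $t$. At all other contexts, let it predict $p_*$.

Suppose $x$ and $x'$ first differ in a pair of adjacent tokens. Then $P^x$ and $P^{x'}$ are confusable at every context, so one model $Q$ is compatible with both. For each seed, $(P^x,x)$ and $(P^{x'},x')$ must therefore receive different codewords.

Fix a seed and a codeword. In the prefix tree of the texts receiving that codeword, the children of each node form an independent set of $\Gamma$. So there are at most $\alpha^n$ such texts.

Draw the tokens of $X$ independently with probabilities $p_a(a)/\sigma$, and encode $(P^X,X)$. Then
$$
H(Y)\ge H(X)-n\log\alpha=\mathbb E\log\frac1{P^X(X)}+n\log\frac\sigma\alpha .
$$
Now apply (8). ∎

Given $K$ and $q$, let $p_a$ maximize $q[k](a)$ over $k\in K$. These predictions are all compatible with $q$. Lemma 2 with the complete graph and $p_*=q$ gives
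$$
R(K)\ge\log S(K). \tag{9}
$$

*Proof of Theorem 2.* Theorem 1 gives the upper bound. Inequality (9) and Lemma 1(c) give the lower bound. ∎

### B. Closed Forms

**Corollary 1.**

*(a) Let the mismatch set $K$ be invariant under permutations of the tokens, and let $t=\max_{k\in K}(k(a)-k(b))$ for $a\ne b$. Then*
$$
R(K)=\log\frac{V}{1+(V-1)e^{-t}} .
$$
*The logit bound $\max_a|k(a)|\le\varepsilon$ of [3], [4] has $t=2\varepsilon$.*

*(b) Let $c>1$ and $V\ge c+1$. Under the assumption of [1], that $|\ln p(a)-\ln q(a)|<\ln c$ for all $a$, the price is*
$$
\log\frac{c^2V}{c^2+V-1}.
$$

*Proof.* (a) Let $d=t$ on all distinct pairs. This metric has negative type, and $K\subseteq K_d$. The uniform $w$ is optimal, so Theorem 2 gives the upper bound.

For the lower bound, let $p_a$ have logit $t$ at $a$ and $0$ elsewhere. Given $a\ne b$, take $k\in K$ with $k(a)-k(b)=t$. Subtract from it its copy with coordinates $a$ and $b$ swapped. The result is the logit difference between $p_a$ and $p_b$, and it lies in $2K$. So the midpoint of their logits is compatible with both. Apply Lemma 2 with the complete graph.

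(b) The assumption implies the logit bound with $\varepsilon=\ln c$, so (a) gives the upper bound.

For $1<u<c$, let $p_a$ have weight $u^2$ at $a$ and $1$ elsewhere. Given $a\ne b$, let $q$ have weight $u$ at $a$ and at $b$, and weight $1+(u-1)^2/(V-2)$ elsewhere. The last weight lies in $[1,u]$, and all these weight vectors sum to $u^2+V-1$. Hence $q$ is compatible with both $p_a$ and $p_b$. Apply Lemma 2 and let $u\to c$. ∎

For the value $c=10/3$ used in [1] and $V=128{,}256$, the price is $3.47$ bits per token.

Structure can lower the price substantially. For an ordered alphabet with $d(a,b)=\varepsilon|a-b|$, it is known that $D=1+(V-1)\tanh(\varepsilon/2)$ [8], [20]. With 256 pixel values and $\varepsilon=0.02$, the price is $1.83$ bits. The tightest uniform logit bound covering the same errors has price $6.65$ bits.

## VI. General Mismatch Analysis

### A. Arbitrary Convex Sets

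**Theorem 3.** *Every mismatch set satisfies*
$$
\log S(K)\le R(K)\le2\log S(K).
$$
*In particular, $\log D(d)\le R(K_d)\le2\log D(d)$ for every metric $d$. The constant 2 cannot be reduced, even for pairwise mismatch sets.*

We first show how $S$ behaves under scaling.

**Lemma 3.** *$S(\lambda K)\ge S(K)^\lambda$ for $0<\lambda<1$.*

*Proof.* Take any $q$ and any $k_a\in K$. Put $p_a=q[k_a]$, $\sigma=\sum_ap_a(a)$ and $\mu(a)=p_a(a)/\sigma$. Let $q'(b)\propto q(b)^\lambda\mu(b)^{1-\lambda}$. Then
$$
q'[\lambda k_a](a)=\frac{p_a(a)^\lambda\mu(a)^{1-\lambda}}{\sum_bp_a(b)^\lambda\mu(b)^{1-\lambda}}\ge\sigma^\lambda\mu(a),
$$
because the denominator is at most 1 by Hölder's inequality. Sum over $a$. ∎

*Proof of Theorem 3.* The lower bound is (9).

**Upper bound.** Use the selector
$$
F(q)=\arg\max_u\ \frac{\max_{k\in K}q[k](u)}{E_u},
$$
where the $E_u$ are independent unit exponentials. Let $\bar p(b)=\max_{k\in2K}p[k](b)$. The test for $(p,a)$ is that $p(a)/E_a>\bar p(b)/E_b$ for all $b\ne a$.

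If $q$ is compatible with $p$, then $p(u)\le\max_{k\in K}q[k](u)\le\bar p(u)$ for all $u$. So passing implies $F(q)=a$. The test is passed with probability
$$
\frac{p(a)}{p(a)+\sum_{b\ne a}\bar p(b)}\ge\frac{p(a)}{S(2K)} .
$$
Theorem 1 and Lemma 3 give $R(K)\le\log S(2K)\le2\log S(K)$.

**Sharpness.** For large $N$, take a graph $G$ on $N$ vertices with no clique or independent set larger than $\rho=2\log N$ [21]. Attach a group of $N$ tokens to each vertex, and let $t=\ln N$. Distinct tokens have distance $t$ if their groups are equal or adjacent, and distance $2t$ otherwise. This is a metric.

Let $A$ be the adjacency matrix of $G$. The Motzkin–Straus theorem [22] gives $\mu^\top(I+A)\mu\ge1/\rho$ for every distribution $\mu$ on the vertices. Applied to the group masses of $w$, it gives $w^\top Zw\ge1/(N\rho)$. Thus $S(K_d)=D\le N\rho$.

Let $p_a$ have logit $2t$ at $a$, logit $t$ on the rest of its group, and $0$ elsewhere. Then $p_a(a)\ge1/3$. Two predictions are confusable if their logit difference $\delta$ satisfies $\delta(u)-\delta(v)\le2d(u,v)$ for all $u,v$. This holds in three cases:

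- For $p_a$ and the uniform prediction $p_*$, since $\delta$ has range $2t$.
- For $p_a$ and $p_b$ in the same group, for the same reason.
- For $p_a$ and $p_b$ in distinct non-adjacent groups. Here $\delta$ changes by at most $4t$ between those two groups, and by at most $2t$ between any other two tokens.

Let $\Gamma$ join the pairs in the last two cases. Its independent sets correspond to cliques of $G$, so they have size at most $\rho$. Lemma 2 gives $R(K_d)\ge\log(N^2/(3\rho))$. Hence $R(K_d)/\log S(K_d)\to2$ as $N\to\infty$. ∎

### B. Errors in the Hidden State

Let token $a$ have output embedding $v_a$, in a Euclidean space of any finite dimension. A hidden-state error of norm at most $\varepsilon$ gives
$$
K_{\rm hid}=\big\{(\langle h,v_a\rangle)_{a\in\mathcal X}:\ \|h\|\le\varepsilon\big\},\qquad d(a,b)=\varepsilon\|v_a-v_b\|.
$$
The set $K_{\rm hid}$ lies in $K_d$ and can have much smaller dimension. Nevertheless, the code for $K_d$ is optimal for it up to a constant factor.

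**Theorem 4.** *For all embeddings and all $\varepsilon>0$,*
$$
c_0\log D(d)\le R(K_{\rm hid})\le\log D(d),
$$
*where $c_0$ is an absolute constant. One may take $c_0=10^{-6}$.*

We need one base prediction from which many different tokens can each be made likely by a small hidden-state error. We construct it in low dimension, and then average the construction over random projections.

This problem is related to the duality of metric entropy proved by Artstein, Milman and Szarek [23], and random projections also appear in that line of work. We do not use their theorem. The volume estimate below is modeled on Aleksandrov's estimates for sublevel sets of convex functions.

**Lemma 4.** *Let $y_1,\dots,y_N\in\mathbb R^m$ have pairwise distances at least $r>0$. There are numbers $u_a$ and vectors $h_a$ in the unit ball $B$ such that*
$$
\frac1{N^2}\sum_{a,b}\exp\big(u_b-u_a+\langle h_a,y_b-y_a\rangle\big)\le\sqrt{8^m/N}+e^{-r/2}. \tag{10}
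$$

*Proof.* Let $g(h)=\max_a(\langle h,y_a\rangle+u_a)$, and let $C_a\subseteq B$ be the convex cell where $a$ attains the maximum.

Choose $u$ so that every cell has volume $\operatorname{vol}(B)/N$ [24]. Such a choice is obtained by minimizing $\mathbb E_{h\in B}\,g(h)-\frac1N\sum_au_a$. This function is at least $\max_a u_a-\frac1N\sum_a u_a$ and is unchanged by adding a constant to $u$, so a minimum exists. Its partial derivatives are $\operatorname{vol}(C_a)/\operatorname{vol}(B)-1/N$.

Fix $b$. The function $f(h)=g(h)-\langle h,y_b\rangle-u_b$ is convex and nonnegative, and has subgradient $y_a-y_b$ on $C_a$. We show that the convex body
$$
L=\{h\in B: f(h)\le r/2\}\supseteq C_b
$$
has small volume.

By the Blaschke–Santaló inequality [25], $L$ has an interior point $z$ for which the polar body $L^*=\{y:\langle y,h-z\rangle\le1\text{ for all }h\in L\}$ satisfies
$$
\operatorname{vol}(L)\operatorname{vol}(L^*)\le\operatorname{vol}(B)^2 .
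$$

Suppose $C_a$ meets $\frac12(L+z)$ at a point $h$. For every $h'\in L$, the point $h+\frac12(h'-z)$ lies in $L$. The subgradient inequality gives
$$
\frac r2\ge f(h)+\frac12\langle y_a-y_b,\,h'-z\rangle .
$$
So $y_a-y_b\in rL^*$. Since $L-z\subseteq2B$, we also have $\frac r2B\subseteq rL^*$.

The open balls of radius $r/2$ around these points $y_a-y_b$ are therefore disjoint subsets of $2rL^*$. Hence at most
$$
4^m\,\frac{\operatorname{vol}(L^*)}{\operatorname{vol}(B)}\le4^m\,\frac{\operatorname{vol}(B)}{\operatorname{vol}(L)}
$$
cells meet $\frac12(L+z)$. These cells cover that set, so
$$
2^{-m}\operatorname{vol}(L)\le4^m\,\frac{\operatorname{vol}(B)}{\operatorname{vol}(L)}\cdot\frac{\operatorname{vol}(B)}N .
$$
Thus $\operatorname{vol}(L)/\operatorname{vol}(B)\le\sqrt{8^m/N}$. It follows that $\mathbb E_{h\in B}\,e^{-f(h)}$ is at most the right side of (10).

Let $h_a$ be the centroid of $C_a$. Since $f$ is affine on each cell, Jensen's inequality gives
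$$
\mathbb E_{h\in B}\,e^{-f(h)}\ge\frac1N\sum_a\exp\big(u_b-u_a+\langle h_a,y_b-y_a\rangle\big).
$$
Average over $b$. ∎

*Proof of Theorem 4.* Euclidean metrics have negative type, so Theorem 2 gives the upper bound. For the lower bound, rescale the embeddings so that $\varepsilon=1$. Write $K=K_{\rm hid}$ and $\Lambda=\ln D(d)$. By (9), it suffices to prove $\ln S(K)\ge10^{-6}\Lambda$.

**Small $\Lambda$.** Some two tokens have distance at least $\Lambda$. Taking $q$ uniform on them gives
$$
\ln S(K)\ge\ln\frac2{1+e^{-\Lambda}} .
$$
The right side is concave and vanishes at $0$, so it is at least $0.08\Lambda$ for $\Lambda\le2\ln64$. Assume from now on that $\Lambda>2\ln64$.

**A separated set.** Let $r=\Lambda/4$. Take a maximal set of tokens with pairwise distances at least $r$, and let $N_0$ be its size. Assigning each token to a nearest member gives $N_0$ clusters of diameter at most $2r$. So $w^\top Zw\ge e^{-2r}/N_0$, as in [8], and $N_0\ge e^{\Lambda/2}$.

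Keep a subset $\mathcal T$ of size $N=64^m$, where $m=\lfloor\Lambda/(2\ln64)\rfloor\ge1$. Then $\Lambda/4\le\ln N\le\Lambda/2$. With these values, the right side of (10) is at most $2N^{-1/4}$.

**Projections.** Let $G$ be a matrix with $m$ rows and independent $\mathcal N(0,1/m)$ entries, and let $\tau=10^{-4}$. For a unit vector $v$, the chi-squared lower tail gives $\Pr[\|Gv\|\le\tau]\le(\tau\sqrt e)^m$.

Call $G$ *good* if the points $Gv_a/\tau$, for $a\in\mathcal T$, have pairwise distances at least $r$. A union bound shows that $G$ fails to be good with probability at most $\frac12(4096\,\tau\sqrt e)^m\le\frac12$. Hence $\mathbb E[G^\top G\mid\text{good}]\preceq2I$. By the law of large numbers, there are good matrices $G_1,\dots,G_J$ with
$$
\frac1J\sum_jG_j^\top G_j\preceq4I .
$$

**Averaging.** For each $j$, apply Lemma 4 to the points $G_jv_a/\tau$, obtaining $u^j_a$ and $h^j_a$. Set
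$$
u_a=\frac1J\sum_ju_a^j,\qquad h_a=\frac1{\tau J}\sum_jG_j^\top h_a^j .
$$
For every unit vector $v$,
$$
\langle h_a,v\rangle\le\frac1{\tau J}\sum_j\|G_jv\|\le\frac2\tau .
$$
So $\|h_a\|\le2/\tau$, whatever the dimension of the embeddings.

Let $\Sigma_a=\sum_{b\in\mathcal T}\exp\big(u_b-u_a+\langle h_a,v_b-v_a\rangle\big)$. Each exponent is the average of the corresponding exponents for the $J$ projections. By convexity of the exponential, $\sum_a\Sigma_a\le2N^{7/4}$.

Take $q(b)\propto e^{u_b}$ on $\mathcal T$, and zero elsewhere. The hidden-state error $h_a$ gives token $a$ probability $1/\Sigma_a$. By Cauchy–Schwarz and $N\ge64$,
$$
S\big(\tfrac2\tau K\big)\ge\sum_{a\in\mathcal T}\frac1{\Sigma_a}\ge\frac{N^{1/4}}2\ge N^{1/12}.
$$
Lemma 3 now gives $\ln S(K)\ge\frac\tau{24}\ln N\ge\frac{\tau}{96}\Lambda>10^{-6}\Lambda$. ∎

**Remark.** The constant is close to 1 when the embeddings are nearly equidistant. Take $\varepsilon=1$, and suppose all distances between distinct tokens lie in $[\kappa\Delta,\Delta]$, with $\Delta>0$. Let $w$ attain $D(d^2/\Delta)$, and set $p_a(b)\propto w_b\,e^{-d(a,b)^2/\Delta}$.

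The predictions $p_a$ and $p_b$ differ by the hidden-state shift $2(v_a-v_b)/\Delta$. Its norm is at most 2, so they are confusable. Lemma 1(a) does not need the triangle inequality, and gives $\sum_ap_a(a)=D(d^2/\Delta)\ge D(\kappa d)$. By Lemmas 1(b) and 2, $R(K_{\rm hid})\ge\kappa\log D(d)$.

### C. Text Drawn from the Model

Lemma 2 chooses the text adversarially. We now show that a comparable cost remains when the text is drawn from the encoder's model.

**Theorem 5.** *Let $K$ be a mismatch set and let $S=S(K)$.*

*(a) If $K=K_d$ with $d$ of negative type, then $\bar R(K)\ge\frac14\log D(d)$.*

*(b) If $S\ge3$, then $\bar R(K)\ge\log S-\log\log S-5$.*

*(c) $\bar R(K)\ge c_1R(K)$ for an absolute constant $c_1>0$.*

For metrics of negative type, the two prices therefore have ratio tending to 1 as $D\to\infty$.

*Proof.* Let $(U,X,W)$ be a random triple in which $U$ and $W$ are compatible predictions, and $X$ has law $U$ given $U$. We claim that
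$$
\bar R(K)\ge H(X\mid W)-H(X\mid U). \tag{11}
$$
Take $n$ independent copies. Let the two models predict $U_t$ and $W_t$ at step $t$, whatever the context. Given the encoder's model, the text is drawn from that model. The string $Y$, the seed and $W_1,\dots,W_n$ determine the text, so $H(Y)\ge nH(X\mid W)$. Now (8) gives (11). The prediction $W$ may depend on $X$, because the code must be correct for every compatible decoder.

(a) Let $w'$ attain $D(d/4)$. Draw $X\sim w'$ and, independently, $g\sim\mathcal N(0,\frac12I)$. Let $U$ be the posterior of $X$ given $y_X+g$. By (1),
$$
U(a)\propto w'_a\exp\big(2\langle g,y_a\rangle-d(X,a)\big).
$$
Let $W(a)\propto w'_a\,e^{2\langle g,y_a\rangle}$. Then $U=W[-d(X,\cdot)]$, so $U$ and $W$ are compatible. Also $W$ is independent of $X$. Hence (11) gives $\bar R(K)\ge I(X;\,y_X+g)$.

For a channel with output densities $f_a$, mutual information is at least the cutoff rate $-\log\sum_{a,b}w'_aw'_b\int\sqrt{f_af_b}$ [26]. Here $\int\sqrt{f_af_b}=e^{-d(a,b)/4}$. So $\bar R(K)\ge\log D(d/4)$, and Lemma 1(b) completes this part.

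(b) Take $q,k_a,p_a,\sigma,\mu$ as in the proof of Lemma 3, with $\sigma>e$. Note that $\mu(a)\le1/\sigma$. Draw $N=\lfloor\sigma/\ln\sigma\rfloor$ tokens $a_1,\dots,a_N$ independently from $\mu$, and let $\nu(b)$ count the occurrences of $b$. Set
$$
W(b)\propto q(b)\nu(b)/\mu(b),\qquad U_i=W[k_{a_i}],
$$
with $W(b)=0$ when $\nu(b)=0$.

Sampling from $U_i$ amounts to choosing an index $j$ with weight $p_{a_i}(a_j)/\mu(a_j)$ and outputting $a_j$. Index $i$ has weight $\sigma$, and every other index has expected weight at most 1. Moreover, $a_i$ is repeated in the list with probability at most $N/\sigma$.

Let $J$ be a uniform index and let $X\sim U_J$. By the preceding estimates, for some fixed list, $J$ can be guessed from $X$ with error probability at most $2N/\sigma\le2/\ln\sigma$. For that list $W$ is constant, so (11) and Fano's inequality give
$$
\bar R(K)\ge I(J;X)\ge\log N-1-2\log e\ge\log\sigma-\log\log\sigma-5 .
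$$
Let $\sigma\to S$.

(c) Choose tokens $a,b$ maximizing $\Delta=\max_{k\in K}(k(a)-k(b))$. Then $S\le e^\Delta$. For predictions supported on $\{a,b\}$, compatibility under $K$ is compatibility under the two-point metric with distance $\Delta$. So the construction in (a) gives
$$
\bar R(K)\ge\frac14\log\frac2{1+e^{-\Delta}}\ge\frac14\log\frac2{1+1/S}.
$$
For $\log S\le16$, this is at least a constant times $\log S$. Part (b) gives the same conclusion for $\log S>16$. Finally, $R(K)\le2\log S$ by Theorem 3. ∎

## VII. Conclusion and Future Work

When log-odds errors are bounded by a metric of negative type, mismatch costs exactly the logarithm of the effective number of tokens in that metric. Neither extra model calls nor knowledge of the decoder's predictions lowers this worst-case cost. For other symmetric convex structures, such knowledge can save up to half of the cost and no more.

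Several questions remain. The constant in Theorem 4 has not been optimized, and we do not know the exact average price in general. Our code reads the whole text before producing output and is analyzed in exact arithmetic. We have not implemented it. Its correctness depends on the mismatch bound holding, so a practical test should begin by measuring the pairwise errors $d(a,b)$ between real machines.
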